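\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\theoremstyle{plain} \newtheorem{proposition}{Proposition}
\theoremstyle{plain} \newtheorem{corollary}{Corollary}
\theoremstyle{definition} \newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\setN}{\mathcal{N}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\lot}{\mathsf{A}}
\newcommand{\MSW}{\mathrm{MSW}}
\newcommand{\ELR}{\mathrm{ELR}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Competition and Efficiency Loss in Revenue Optimal Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when competition makes a revenue optimal auction nearly efficient, for single-parameter buyers with independent values and an arbitrary downward closed constraint on the winners. The answer is a combinatorial index $\delta\in(0,1/2]$ of the market. It is small when the supply can almost be filled by a lottery in which no group of buyers is likely to win together. For i.i.d.\ binary values, the worst case efficiency loss ratio (ELR) of every market lies between $\delta^3/(16\ln(1/\delta))$ and $\delta$. The upper bound is attained. The lower bound is attained up to a constant factor as $\delta\to0$ if buyers may have unequal public sizes. This replaces a bound conjectured by Abhishek and Hajek, which we show to be false. We also give a sharp upper bound for i.i.d.\ buyers with $K$ values. For different priors whose densities are bounded above and below, we show that the largest efficiency loss over the seller's production costs equals the information rent up to a logarithmic factor, and that both are polynomially equivalent to a version of the index.
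\end{abstract}

\section{Introduction}
A seller who maximizes revenue destroys some welfare. She withholds items to keep prices up, and she favors the buyers from whom value is easiest to collect. Competition among buyers is expected to cure this. With one item or with identical items, competition can be measured by counting buyers per item. With a general constraint on who can win together, as in a combinatorial auction, it is not clear what should be counted.

We identify a measure of competition that is both necessary and sufficient for the loss to vanish. As in Abhishek and Hajek \cite{AH}, the loss is measured by the efficiency loss ratio (ELR), the fraction of the maximum social welfare that an optimal auction fails to realize. They proved that the worst case ELR for $N$ i.i.d.\ binary valued buyers and $S$ identical items is $S/(S+N)$. They conjectured that this is an upper bound under every downward closed constraint that admits at most $S$ winners. The conjecture is false, even when all buyers play symmetric roles (Example~\ref{ex:groups}). What matters is whether \emph{groups} of buyers can be replaced. Let $\delta$ be the least number for which some lottery over feasible sets fills a fraction $1-\delta$ of the supply on average, while any $j$ given buyers win together with probability at most $\delta^j$. We call $\delta$ the \emph{market power index}. The case $j=1$ of this condition alone gives $\delta\ge S/(S+N)$.

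Earlier work on how competition reconciles revenue and welfare has mostly concerned substitutes. Bulow and Klemperer \cite{BK} and Aggarwal, Goel, and Mehta \cite{AGM} count extra buyers for one item or for identical items. Jackson and Kremer \cite{JK} relate the buyers' surplus in large auctions of a homogeneous good to the fraction of buyers who are served. Dughmi, Roughgarden, and Sundararajan \cite{DRS} measure competition in a matroid by its number of disjoint bases. For general downward closed constraints, \cite{DRY,KY,FJ} show that revenue is a constant fraction of welfare under assumptions on the priors. Those constants do not improve with competition, and they give no lower bound on the loss in a given market.

Our contributions are as follows. All of them hold for arbitrary downward closed constraints.
\begin{enumerate}
\item For i.i.d.\ binary values, the worst case ELR of a market is at most $\delta$ and at least $\delta^3/(16\ln(1/\delta))$ (Proposition~\ref{prop:main}). The lower bound comes from an exact formula for a weighted average of the loss. Along a sequence of markets, the ELR vanishes for every fixed bounded common prior if and only if $\delta\to0$.
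\item For i.i.d.\ buyers with $K\ge2$ values, the optimal auction realizes at least a fraction $1/(K-1+\frac{\delta}{1-\delta})$ of the maximum welfare (Proposition~\ref{prop:K}). This is the exact worst case whenever $\delta=S/(S+N)$.
\item For given, possibly different, priors with densities bounded above and below, three quantities are small together: the largest loss over production costs, the information rent, and the index computed with the maximum welfare in place of the supply (Proposition~\ref{prop:priors}). The bounds do not depend on the number of buyers or on the constraint.
\end{enumerate}

The lotteries we use are the \emph{spread measures} of probabilistic combinatorics \cite{Tal,ALWZ,FKNP}. Our sharp upper bounds rest on the thinning theorem of Fang and Wang \cite{FW}, which builds on Li \cite{Li}. We prove a many-valued version of it by extending the argument presented by Park and Talagrand \cite{PT}. The link between loss and rent is a quantitative form of the classical principle that an agent always acts efficiently only if she collects her full contribution to welfare, up to a constant \cite{Hol,MO}.

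Section~\ref{sec:model} sets up the model and the index, and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:loss} contains the results. Sections~\ref{sec:disc} and~\ref{sec:concl} offer comments and a summary. Longer proofs are in the appendices.

\section{Model, Definitions, and Notation}\label{sec:model}
The buyers are $\setN\triangleq\{1,\dots,N\}$. The sets of buyers that can win together form a family $\setA$, which contains every singleton and is closed under taking subsets. Buyer $n$ has a public \emph{size} $a_n>0$, such as the number of items in his bundle. Write $a(A)\triangleq\sum_{n\in A}a_n$. A \emph{market} is a pair $(\setA,a)$. Its \emph{supply} and \emph{demand} are
\[
S\triangleq\max_{A\in\setA}a(A),\qquad D\triangleq a(\setN).
\]
Buyer $n$ values winning at $a_nZ_n$. The $Z_n$ are private, independent, bounded, nonnegative, and not identically zero, and their distributions are commonly known. We call the buyers i.i.d.\ if the $Z_n$ are. The i.i.d.\ model of \cite{AH} is the case of unit sizes, where $D=N$.

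Payoffs are quasilinear. An \emph{auction} is a possibly randomized direct mechanism that is Bayesian incentive compatible and interim individually rational. Let $R$ be the largest expected revenue of an auction. Let $W$ be the expected welfare of an auction that attains $R$. If several do, our results hold for any choice among them. The maximum social welfare and the ELR are
\[
\MSW\triangleq\E\Big[\max_{A\in\setA}\sum_{n\in A}a_nZ_n\Big],\qquad \ELR\triangleq\frac{\MSW-W}{\MSW}.
\]
Individual rationality gives $R\le W\le\MSW$. For a fixed market, $\eta_K$ denotes the supremum of the ELR over i.i.d.\ priors supported on at most $K$ positive values.

A \emph{lottery} is a random member $\lot$ of $\setA$. It is \emph{$x$-spread} if $\Pp[T\subseteq\lot]\le x^{|T|}$ for all $T\subseteq\setN$. For $0<s\le S$, define
\[
\delta(s)\triangleq\min\big\{x\in[0,1]:\ \text{some $x$-spread lottery has }\E[a(\lot)]\ge(1-x)s\big\}.
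\]
The minimum exists by compactness and is nondecreasing in $s$. The \emph{market power index} is $\delta\triangleq\delta(S)$. It does not involve the priors.

An $x$-spread lottery has expected size at most $xD$, so $\delta(s)\ge s/(s+D)$. In the other direction, suppose that a $(1/\kappa)$-spread lottery always has size $S$. Keeping each of its members independently with probability $\kappa/(\kappa+1)$ shows that $\delta\le1/(\kappa+1)$. We may always take $\kappa=1$, and therefore
\[
\frac{S}{S+D}\le\delta\le\frac12 .
\]

\begin{example}\label{ex:index}
Let all sizes be one.
\begin{enumerate}[(i)]
\item With $S\le N$ identical items, a uniformly random set of $S$ buyers is $(S/N)$-spread. Hence $\delta=S/(S+N)$.
\item Let $\setA$ be a matroid. For each point $y$ of its base polytope there is a random base $\lot$ with $\Pp[T\subseteq\lot]\le\prod_{n\in T}y_n$ for all $T$ \cite{CVZ}. So $\kappa$ disjoint bases give $\delta\le1/(\kappa+1)$. If the symmetries of the matroid are transitive on the buyers, we can take $y_n=S/N$, and $\delta=S/(S+N)$.
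\item Consider $m$ takeoff slots, $m$ landing slots, and one buyer for each pair. This is not a matroid for $m\ge2$. A uniform perfect matching contains $j$ given pairs with probability at most $(m-j)!/m!\le(e/m)^j$. Hence $1/(m+1)\le\delta\le e/(m+e)$.
\end{enumerate}
\end{example}

\section{Preliminaries on Optimal Auctions and Spread Lotteries}\label{sec:prelim}
Consider a prior with values $x^1<\dots<x^K$. Put $q_i\triangleq\Pp[Z_n\ge x^i]$ and $\pi_i\triangleq x^iq_i$, with $q_{K+1}=\pi_{K+1}=0$. Its \emph{virtual valuation} is $w(x^i)\triangleq(\pi_i-\pi_{i+1})/(q_i-q_{i+1})$.

\begin{proposition}[from \cite{Mye}; for (a) see also {\cite[Section 3]{AH}}]\label{prop:mye}
\leavevmode
\begin{enumerate}[(a)]
\item For a common finite prior, the revenue of an auction is at most $\E\big[\sum_{n\text{ wins}}a_nw(Z_n)\big]$. If an allocation rule makes each buyer's probability of winning nondecreasing in his value, then some auction with this rule attains the bound.
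\item Let $Z_n$ have distribution function $F_n$ and a positive continuous density $f_n$ on $[0,1]$. In any auction, the buyers' total expected payoff is at least $\E\big[\sum_{n\text{ wins}}a_n(1-F_n(Z_n))/f_n(Z_n)\big]$.
\end{enumerate}
In both cases optimal auctions exist, also when the seller has a linear production cost.
\end{proposition}

In particular, if $w$ is strictly increasing, every optimal auction selects a feasible set that maximizes $\sum_{n\in A}a_nw(Z_n)$.

A spread lottery ignores the buyers' values. The next result turns it into a guarantee for a seller who chooses after seeing them.

\begin{proposition}\label{prop:compare}
Let $\lot$ be an $x$-spread lottery, where $0<x<1$. Let $V_1,\dots,V_N$ be independent, bounded, and nonnegative. Let $V_n'$ be the maximum of $G$ independent copies of $V_n$, where $G$ is independent of the copies and $\Pp[G=j]=x(1-x)^{j-1}$ for $j\ge1$. Then
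\[
\E\Big[\max_{A\in\setA}\sum_{n\in A}V_n\Big]\ \ge\ \sum_{n\in\setN}\Pp[n\in\lot]\,\E[V_n'].
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:compare}. \end{proof}

Thus each place in the lottery is worth as much as a single item contested by a geometric number of buyers with mean $1/x$. When the $V_n$ are multiples of i.i.d.\ Bernoulli variables, this follows from \cite[Theorem 1.2]{FW}.

For $0<p\le1$, let $Y_p$ contain each buyer independently with probability $p$, and define
\[
h(p)\triangleq\E\big[\max\{a(A):A\in\setA,\ A\subseteq Y_p\}\big].
\]
Apply Proposition~\ref{prop:compare} with $x=\delta$ and $V_n=a_n\one\{n\in Y_p\}$. It gives $h(p)\ge(1-\delta)Sp/(p+\delta(1-p))$, that is,
\begin{equation}\label{eq:h}
\frac{pS}{h(p)}\le p+\frac{\delta}{1-\delta}.
\end{equation}
Conversely, a largest feasible subset of $Y_p$ is a $p$-spread lottery, so
\begin{equation}\label{eq:hconv}
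h(p)<(1-p)S\qquad\text{whenever }p<\delta .
\end{equation}
The seller can announce a price $z$ per unit of size and serve a largest feasible set among those who accept. For i.i.d.\ buyers this shows that
\begin{equation}\label{eq:post}
R\ge z\,h\big(\Pp[Z_n\ge z]\big).
\end{equation}

\section{Efficiency Loss and Market Power}\label{sec:loss}
We begin by showing that the ratio of demand to supply does not control the loss.

\begin{example}\label{ex:groups}
Take $\kappa$ disjoint groups of $S$ buyers of unit size, and call a set feasible if it lies within one group. Values are $1$ with probability $p$ and $L<p$ otherwise. Since $w(L)<0$, only high buyers win, and $W$ is the expected maximum of $\kappa$ independent Binomial$(S,p)$ variables. This exceeds $pS$ by at most the square root of the sum of their variances, so $W\le pS+\sqrt{\kappa S}/2$. Serving one whole group gives $\MSW\ge(p+(1-p)L)S$. Let $S\to\infty$, then $L\uparrow p$, and then $p\downarrow0$. We obtain $\liminf_{S\to\infty}\eta_2\ge1/2$ for every fixed $\kappa$. The bound conjectured in \cite{AH} is $S/(S+N)=1/(\kappa+1)$.
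\end{example}

\subsection{Auctions with binary valued i.i.d.\ buyers}
By scaling, assume that $Z_n$ equals $1$ with probability $p$ and $1-\lambda$ otherwise, where $p,\lambda\in(0,1)$. The virtual valuations are $1$ and $1-\lambda/(1-p)$. Write $\ell_p(\lambda)\triangleq\MSW-W$ for the loss. It depends on $\lambda$ and on $\setA$ in a complicated way, but a weighted average over $\lambda$ can be computed exactly.

\begin{proposition}\label{prop:identity}
In every market and for every $p\in(0,1)$,
\[
\int_0^1\ell_p(\lambda)\,\frac{d\lambda}{\lambda}=\Big(\ln\frac1{1-p}-p\Big)\big(S-h(p)\big).
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:identity}. \end{proof}

So any supply that the high buyers cannot fill must show up as lost welfare for some $\lambda$. Together with \eqref{eq:h} and \eqref{eq:hconv}, this leads to our main result.

\begin{proposition}\label{prop:main}
In every market, the worst case ELR for binary valued i.i.d.\ buyers satisfies
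\[
\frac{\delta^3}{16\ln(1/\delta)}\ \le\ \eta_2\ \le\ \delta .
\]
For each rational $\delta\in(0,1/2]$ there is a market with unit sizes and $\eta_2=\delta$. There is also a sequence of markets, with unequal sizes, along which $\delta\to0$ and $\eta_2=O(\delta^3/\ln(1/\delta))$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

Binary priors turn out to decide the question for all bounded priors.

\begin{corollary}\label{cor:equiv}
For any sequence of markets with i.i.d.\ buyers, the following are equivalent:
\begin{enumerate}[(i)]
\item $\delta\to0$;
\item $\eta_2\to0$;
\item $\ELR\to0$ for each fixed binary prior;
\item $R/\MSW\to1$, and hence $\ELR\to0$, for each fixed bounded prior.
\end{enumerate}
\end{corollary}
\begin{proof}
Proposition~\ref{prop:main} shows that (i) implies (ii), and each of (ii) and (iv) implies (iii).

Assume (i), and let $\bar z$ be the top of the support of the prior. For $0<z<\bar z$, \eqref{eq:h} and \eqref{eq:post} give $\liminf R/S\ge z$. Since $\MSW\le\bar zS$, (iv) follows.

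Assume (iii), and fix $p$. Then $\ell_p(\lambda)/(\lambda S)\to0$ for each $\lambda$, and this ratio is at most $p$ by \eqref{eq:crude} in Appendix~\ref{app:main}. Proposition~\ref{prop:identity} and dominated convergence give $h(p)/S\to1$. By \eqref{eq:hconv}, eventually $\delta\le p$. This proves (i).
\end{proof}

\subsection{Auctions with i.i.d.\ buyers and $K$ values}
The same index bounds the worst case for any number of values.

\begin{proposition}\label{prop:K}
In every market and for every $K\ge2$,
\[
1-\frac{1}{K-1+S/D}\ \le\ \eta_K\ \le\ 1-\frac{1}{K-1+\delta/(1-\delta)} .
\]
The upper bound also holds for $1-R/\MSW$. The two bounds coincide if $\delta=S/(S+D)$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:K}. \end{proof}

By Example~\ref{ex:index}, this determines $\eta_K$ for identical items and for all transitive matroids with unit sizes. At $\delta=1/2$ the upper bound is $1-1/K$, the worst case for one buyer \cite{AH}. As $\delta\to0$, both bounds tend to $1-1/(K-1)$. So when the prior may be tailored to the market, unlimited competition is worth exactly the removal of one value.

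\subsection{Auctions with different priors}\label{sec:priors}
We now fix the priors and allow them to differ. Assume that each $Z_n$ has a continuous density on $[0,1]$ with values in $[1/B,B]$. The normalized \emph{information rent} is $\rho\triangleq1-R/\MSW$. It bounds the ELR from above, but not from below.

\begin{example}\label{ex:cost}
Sell $S$ identical items to $3S$ buyers with uniform values on $[0,1]$, and let $S\to\infty$. The market clearing price tends to $2/3$, which is above the reserve price $1/2$. Hence $\ELR\to0$, while $\rho\to1-(2/3)/(5/6)=1/5$. The efficiency here is fragile. If each item costs the seller $c\in(1/3,1)$ to produce, the reserve price $(1+c)/2$ binds and a constant fraction of the welfare is lost.
\end{example}

Accordingly, let the seller bear a cost $c\in[0,1]$ per unit of size served. Let $\MSW(c)$ be the maximum welfare and $W(c)$ the welfare of a profit maximizing auction, both net of cost. We keep writing $\MSW$ for $\MSW(0)$, and define
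\[
\Lambda\triangleq\sup_{0\le c\le1}\frac{\MSW(c)-W(c)}{\MSW},\qquad \delta_0\triangleq\delta(\MSW).
\]
Note that $\ELR\le\Lambda\le1$, and that $\delta_0\le\delta$ because $\MSW\le S$.

\begin{proposition}\label{prop:priors}
In every market, and for all independent priors with continuous densities on $[0,1]$ taking values in $[1/B,B]$,
\begin{align}
\frac{\Lambda}{1+B^2}\ &\le\ \rho\ \le\ 5B^2\,\Lambda\ln\frac{e}{\Lambda},\label{eq:lossrent}\\
\frac{\delta_0^2}{4B}\ &\le\ \rho\ \le\ 6B\,\delta_0\ln\frac1{\delta_0}.\label{eq:rentindex}
\end{align}
\end{proposition}
\begin{proof} See Appendix~\ref{app:priors}. \end{proof}

For fixed $B$, then, the seller is nearly efficient at every cost exactly when she extracts nearly all the surplus. This happens exactly when $\delta_0$ is small. One sufficient condition can be read from the allocation alone. The efficient set of winners is a lottery of expected size at least $\MSW$. If it is $x$-spread, then $\delta_0\le x$.

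\section{Discussion}\label{sec:disc}
\begin{enumerate}[(a)]
\item \emph{Individual and joint market shares}: In Example~\ref{ex:groups}, with symmetric tie breaking, each buyer wins with probability at most $1/\kappa$. Any statistic based on individual winning probabilities would call this market competitive when $\kappa$ is large. Yet it can lose almost half of its welfare. This is why the index must involve groups of buyers.

\item \emph{The gap between the two bounds}: Both bounds in Proposition~\ref{prop:main} are attained up to a constant factor. So the gap between them is not an artifact of the proof. No bounds in terms of $\delta$ alone can narrow it over all markets with sizes. We do not claim that the lower bound is optimal for unit sizes.

\item \emph{Bounded priors without densities}: Sufficiency needs very little. Suppose that $Z_n\le1$ and $\Pp[Z_n\ge1-\epsilon]\ge p$ for all $n$. By \eqref{eq:h}, $h(p)\ge(1-\delta/p)S$. Announcing the price $1-\epsilon$ then gives $\ELR\le1-R/\MSW\le\epsilon+\delta/p$, whether or not the priors are identical.
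\end{enumerate}

\section{Conclusions}\label{sec:concl}
Under a general downward closed constraint, the competition that makes a revenue maximizing seller efficient is measured by spread lotteries rather than by the number of buyers per winner. Table~\ref{tab:summary} lists the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|}
\hline
\textbf{Priors} & \textbf{Bounds valid in every market}\\ \hline
i.i.d., two values & $\frac{\delta^3}{16\ln(1/\delta)}\le\eta_2\le\delta$\\ \hline
i.i.d., $K$ values & $1-\frac1{K-1+S/D}\le\eta_K\le1-\frac1{K-1+\delta/(1-\delta)}$\\ \hline
independent, densities in $[1/B,B]$ & $\frac{\Lambda}{1+B^2}\le\rho\le5B^2\Lambda\ln\frac e\Lambda$, \quad $\frac{\delta_0^2}{4B}\le\rho\le6B\delta_0\ln\frac1{\delta_0}$\\ \hline
\end{tabular}
\caption{Efficiency loss in terms of the market power index.}
\label{tab:summary}
\end{table}

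Two questions remain open. The first is whether the geometric number of copies in Proposition~\ref{prop:compare} can be replaced by exactly $1/x$ copies when this is an integer. Separate single item auctions would then be the extreme case. The second is whether a similar characterization holds for buyers with multidimensional types.

\appendix

\section{Proof of Proposition \ref{prop:compare}}\label{app:compare}
We follow the second moment argument in \cite{PT}. The ordered basis in Step 2 is what allows more than two values.

Rounding down to multiples of $\epsilon$ commutes with taking maxima. Letting $\epsilon\to0$, we may assume that each $V_n$ has a finite support $\setX_n$. Take the $V_n'$ independent of each other and of $\lot$. If $F=\Pp[V_n\le v]$, then
\begin{equation}\label{eq:geom}
\Pp[V_n'\le v]=\sum_{j\ge1}x(1-x)^{j-1}F^j=\frac{F}{F+(1-F)/x}.
\end{equation}
For $A\subseteq\setN$, let $V^A$ be the vector with coordinates $V_n'$ for $n\in A$ and $\min\setX_n$ for $n\notin A$. We claim that every nonempty decreasing set $\Gamma\subseteq\prod_n\setX_n$ satisfies
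\begin{equation}\label{eq:dom}
\Pp[V\in\Gamma]\le\Pp[V^{\lot}\in\Gamma].
\end{equation}
The function $\Phi(v)=\max_{A\in\setA}\sum_{n\in A}v_n$ is nondecreasing. Applying \eqref{eq:dom} to its sublevel sets gives $\E[\Phi(V)]\ge\E[\Phi(V^{\lot})]\ge\E[\sum_{n\in\lot}V_n']$, which is the proposition. It remains to prove \eqref{eq:dom}. Let $g=\one_\Gamma$ and $\gamma=\Pp[V\in\Gamma]>0$.

\emph{Step 1: a weighted norm.} For functions on $\setX_n$, define the inner product
\[
\langle f,f'\rangle_n=\E[f(V_n)]\,\E[f'(V_n)]+x^{-1}\,\mathrm{Cov}\big(f(V_n),f'(V_n)\big).
\]
Let $\langle\cdot,\cdot\rangle_A$ be the tensor product of these over $n\in A$. For each $n$, choose an orthonormal basis of $L^2(V_n)$ that contains the constant $1$. It is orthogonal for $\langle\cdot,\cdot\rangle_n$, and its nonconstant members have squared norm $1/x$.

Expand $g$ in the product basis as $g=\sum_Tg_T$, where $g_T$ collects the terms whose nonconstant factors are indexed by $T$. Let $g^A=\sum_{T\subseteq A}g_T$, the conditional expectation of $g$ given the coordinates in $A$. Then $\langle g^A,1\rangle_A=\gamma$ and $\|g^A\|_A^2=\sum_{T\subseteq A}x^{-|T|}\,\E[g_T(V)^2]$. Since $\lot$ is $x$-spread,
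\begin{equation}\label{eq:norm}
\E\big[\|g^{\lot}\|_{\lot}^2\big]\le\sum_T\E[g_T(V)^2]=\gamma .
\end{equation}

\emph{Step 2: an ordered basis.} Fix $n$. For $v\in\setX_n$, let $\mathcal F_v$ be the space of functions that vanish above $v$. The Gram--Schmidt process gives a basis $(e_v)_{v\in\setX_n}$, orthonormal for $\langle\cdot,\cdot\rangle_n$, with $\mathcal F_v=\mathrm{span}\{e_u:u\le v\}$. Let $\chi$ be the indicator of $\{u\le v\}$, and let $F=\Pp[V_n\le v]$. For $f\in\mathcal F_v$ we have $\chi f=f$, so
\[
\langle\chi,f\rangle_n=\big(F+(1-F)/x\big)\,\E[f(V_n)]=\big(F+(1-F)/x\big)\langle1,f\rangle_n .
\]
Hence the projection of $1$ onto $\mathcal F_v$ is $\chi/(F+(1-F)/x)$. Its squared norm equals its inner product with $1$, which is the right side of \eqref{eq:geom}. Taking differences in $v$ gives $\langle1,e_v\rangle_n^2=\Pp[V_n'=v]$.

\emph{Step 3.} Let $\Gamma_A$ be the projection of $\Gamma$ onto the coordinates in $A$. It is a decreasing set, and $g^A$ vanishes outside it. The indicator of a point $v\in\Gamma_A$ is a combination of the products $e_u=\bigotimes_{n\in A}e_{u_n}$ with $u\le v$. Therefore $g^A$ lies in the span of $\{e_u:u\in\Gamma_A\}$. By the Cauchy--Schwarz inequality,
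\[
\gamma^2=\langle g^A,1\rangle_A^2\le\|g^A\|_A^2\sum_{u\in\Gamma_A}\langle1,e_u\rangle_A^2=\|g^A\|_A^2\;\Pp[V^A\in\Gamma].
\]
Take square roots and average over $\lot$. A second use of Cauchy--Schwarz, with \eqref{eq:norm}, gives $\gamma\le\sqrt{\gamma\,\Pp[V^{\lot}\in\Gamma]}$. This is \eqref{eq:dom}.

\section{Proof of Proposition \ref{prop:identity}}\label{app:identity}
Fix the set $Y$ of high buyers. For $\lambda\ge0$, define
\[
m(\lambda)=\max_{A\in\setA}\big(a(A)-\lambda\,a(A\setminus Y)\big).
\]
This function is convex, nonincreasing, and piecewise linear, with $m(0)=S$. Since $\setA$ is downward closed, $m$ is constant on $[1,\infty)$, where it equals the largest size of a feasible subset of $Y$. So there are finitely many $s_j\in(0,1]$ and $c_j>0$ with
\[
m(\lambda)=m(1)+\sum_jc_j(s_j-\lambda)^+,\qquad\sum_jc_js_j=S-m(1).
\]
For $\lambda\in(0,1)$ the maximum welfare is $m(\lambda)$. An optimal auction instead selects a set $A$ that attains $m(\mu)$, where $\mu=\lambda/(1-p)$. Exclude the finitely many $\lambda$ for which $\mu$ is one of the $s_j$. Then every such $A$ has $a(A\setminus Y)=-m'(\mu)$, and its welfare is
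\[
m(\mu)-(\mu-\lambda)m'(\mu)=m(1)+\sum_jc_j(s_j-\lambda)\one\{\mu<s_j\}.
\]
The loss given $Y$ is therefore $\sum_jc_j(s_j-\lambda)\one\{(1-p)s_j<\lambda<s_j\}$. Now
\[
\int_{(1-p)s}^{s}(s-\lambda)\frac{d\lambda}\lambda=s\Big(\ln\frac1{1-p}-p\Big).
\]
Sum over $j$ and average over $Y$. Since $\E[m(1)]=h(p)$, the identity follows.

\section{Proof of Proposition \ref{prop:main}}\label{app:main}
\emph{Upper bound.} Both values $z$ satisfy $z=p+(1-p)w(z)$. Summing over the efficient set, and using $R=\E[\max_{A\in\setA}\sum_{n\in A}a_nw(Z_n)]$, we get
\begin{equation}\label{eq:affine}
\MSW\le pS+(1-p)R .
\end{equation}
By \eqref{eq:post}, $R\ge h(p)$. So \eqref{eq:h} gives
\begin{equation}\label{eq:binrev}
\frac{\MSW}{R}\le1-p+\frac{pS}{h(p)}\le1+\frac\delta{1-\delta}=\frac1{1-\delta}.
\end{equation}
Hence $\ELR\le1-R/\MSW\le\delta$.

\emph{Lower bound.} Selling to a feasible set of size $S$ at the low price shows that $R\ge(1-\lambda)S$. With \eqref{eq:affine}, this gives
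\begin{equation}\label{eq:crude}
\ell_p(\lambda)\le\MSW-R\le p(S-R)\le p\lambda S .
\end{equation}
Also $\ell_p(\lambda)\le\eta_2S$. Let $p<\delta$. By \eqref{eq:hconv} and the inequality $\ln\frac1{1-p}-p\ge p^2/2$, the integral in Proposition~\ref{prop:identity} is at least $p^3S/2$. Split it at $\lambda=\delta^2/4$. Use \eqref{eq:crude} below this point and $\ell_p\le\eta_2S$ above it. Letting $p\uparrow\delta$, we obtain
\[
\frac{\delta^3}2\le\frac{\delta^3}4+\eta_2\ln\frac4{\delta^2}\le\frac{\delta^3}4+4\eta_2\ln\frac1\delta ,
\]
where the last step uses $\delta\le1/2$. This is the lower bound.

\emph{The upper bound is attained.} For $S\le N$ identical items, $\delta=S/(S+N)$ by Example~\ref{ex:index}. This is also the value of $\eta_2$, by \cite[Proposition 4]{AH} or by the lower bound in Appendix~\ref{app:K}.

\emph{The lower bound is attained up to a constant.} Let $k$ be a large integer. Put $I=\lfloor k\ln(k\ln k)\rfloor$ and $m_i=(1+1/k)^i$. There are $I$ items. Item $i$ has its own $k$ \emph{large} buyers of size $m_i$ and its own $k^5$ \emph{small} buyers of size $m_i-1$. A set is feasible if it has at most one buyer for each item.

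We have $S=\sum_{i=1}^Im_i=(k+1)(m_I-1)$, where $m_I\le k\ln k$ and $m_I\sim k\ln k$. So $S\sim k^2\ln k$, and $2I\le S<kI$ for large $k$. A $(1/2k)$-spread lottery gives each item to a large buyer with probability at most $1/2$. Its expected size is thus at most $S-I/2<(1-\frac1{2k})S$. On the other hand, giving each item to an independent uniformly chosen large buyer is a $(1/k)$-spread lottery of size $S$. Hence
\[
\frac1{2k}<\delta\le\frac1{k+1}.
\]
It remains to show that $\ELR=O(1/(k^3\ln k))$, uniformly in $p$ and $\lambda$. Let $\nu=(1-p)^{k^5}$ be the probability that a given item has no high small buyer. Then $\MSW\ge(1-\nu)(S-I)\ge(1-\nu)S/2$.

Suppose that $p\le k^{-4}$. Then $1-\nu\ge\frac12\min\{1,pk^5\}$, and \eqref{eq:crude} gives $\ELR\le4\max\{p,k^{-5}\}\le4k^{-4}$.

Suppose that $p>k^{-4}$, so that $\nu\le e^{-k}$. Both the efficient and the optimal allocation treat the items separately. Items with no high small buyer contribute at most $Se^{-k}$ to the expected loss. Items with a high large buyer contribute nothing. For any other item $i$, the choice is between a high small buyer and a low large buyer. Welfare is lost only if
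\[
m_i\Big(1-\frac\lambda{1-p}\Big)\le m_i-1<m_i(1-\lambda),
\]
that is, only if $1-p\le m_i\lambda<1$. The loss is then at most $1-m_i\lambda\le p$. Put $\tau=\ln\frac1{1-p}\ge p$. At most $1+2k\tau$ indices $i$ satisfy the condition, and each of these items has no high large buyer with probability $e^{-k\tau}$. Therefore
\[
\ell_p(\lambda)\le Se^{-k}+\tau(1+2k\tau)e^{-k\tau}\le Se^{-k}+\frac2k .
\]
Dividing by $\MSW\ge S/4$ completes the proof.

\section{Proof of Proposition \ref{prop:K}}\label{app:K}
\emph{Upper bound.} We show that $\MSW/R\le K-1+\delta/(1-\delta)$. A prior with one value has $R=\MSW$, and a prior with two values is covered by \eqref{eq:binrev}. Since the bound increases with $K$, we may assume that there are exactly $K\ge3$ values. With $q_i$ and $\pi_i$ as in Section~\ref{sec:prelim}, put
\[
r_j=\max_{i\ge j}\pi_i,\qquad v_j=\E\big[Z_n\one\{Z_n\ge x^j\}\big]=\sum_{i\ge j}\pi_i\Big(1-\frac{q_{i+1}}{q_i}\Big).
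\]

Fix a deterministic efficient rule. Given the other bids, buyer $n$ wins exactly when the index of his value is at least some $J_n\in\{1,\dots,K,\infty\}$. Let $d_j=\sum_na_n\Pp[J_n=j]$. Then $\MSW=\sum_{j\le K}d_jv_j$. As in \cite{Ron,DRY}, offer each buyer $n$ with $J_n\le K$ the most profitable unit price that is at least $x^{J_n}$. The offer does not depend on his own bid, and those who accept form a subset of the efficient set. Hence
\begin{equation}\label{eq:look}
R\ge\sum_{j\le K}d_jr_j .
\end{equation}

Let $\gamma=\max_{j\ge2}v_j/r_j$, which is at least $v_K/r_K=1$. Since $x^1=\pi_1\le r_1$ and $r_2\le r_1$,
\[
v_1=(1-q_2)x^1+v_2\le(1-q_2)r_1+\gamma r_2\le\gamma r_1+(1-q_2)r_2 .
\]
The quantity $d_1(1-q_2)$ is the expected size of the efficient winners who have the lowest value, so it is at most $S$. With \eqref{eq:look}, we obtain
\begin{equation}\label{eq:split}
\frac{\MSW}{R}\le\gamma+\frac{Sr_2}{R}.
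\end{equation}

We bound both terms using $\theta=\pi_K/r_2\in(0,1]$. For $j\ge3$, $v_j/r_j\le K-2$. For $j=2$,
\[
\frac{v_2}{r_2}\le\sum_{i=2}^{K-1}\Big(1-\frac{q_{i+1}}{q_i}\Big)+\theta\le K-2-q_K+\theta .
\]
Thus $\gamma\le K-2+(\theta-q_K)^+$. Next, offering one price to all members of a feasible set of size $S$ gives $R\ge Sr_2$. Put $b=q_K+\delta/(1-\delta)$. By \eqref{eq:post} and \eqref{eq:h}, $R\ge x^Kh(q_K)\ge\pi_KS/b$. So $Sr_2/R\le\min\{1,b/\theta\}$.

If $\theta\le q_K$, the right side of \eqref{eq:split} is at most $K-1$. Otherwise we use
\[
\theta+\min\{1,b/\theta\}\le1+b .
\]
This is clear for $\theta\le b$, and for $\theta>b$ it is the inequality $(1-\theta)(1-b/\theta)\ge0$. The right side of \eqref{eq:split} is then at most $K-1-q_K+b=K-1+\delta/(1-\delta)$.

\emph{Lower bound.} Let $K\ge2$ and $0<\epsilon<1$. Take $q_i=\epsilon^{i-1}$ and $x^i=((1+\epsilon)/\epsilon)^{i-1}$. Then $\pi_i=(1+\epsilon)^{i-1}$ is increasing, so $w(x^i)<0$ for $i<K$. By Proposition~\ref{prop:mye}(a) and \eqref{eq:post}, an optimal auction serves only buyers with the top value. Hence $W\le\pi_KD$, which tends to $D$ as $\epsilon\to0$. Counting only the profiles in which at most one buyer is above the lowest value gives
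\[
\MSW\ge(1-\epsilon)^NS+(1-\epsilon)^{N-1}D\sum_{i=2}^Kx^i(q_i-q_{i+1}).
\]
The right side tends to $S+(K-1)D$. Therefore $\eta_K\ge1-D/(S+(K-1)D)$.

\section{Proof of Proposition \ref{prop:priors}}\label{app:priors}
Put $t=1-c$. At cost $1-t$, let $M(t)$ be the maximum welfare, $P(t)$ the optimal profit, $\ell(t)$ the welfare loss, and $\sigma(t)$ the expected size served by the optimal auction. Write $M=M(1)=\MSW$, and note that $P(1)=R$. Since $z-c\le tz$ for $z\le1$, we have $M(t)\le tM$. In particular $P(0)=0$.

For the optimal auction at zero cost, let $u=W-R\le\rho M$ be the buyers' total payoff, and let
\[
y=\E\Big[\sum_{n\text{ wins}}a_n(1-Z_n)\Big]=\sigma(1)-W .
\]
The variables $U_n=1-F_n(Z_n)$ are independent and uniform on $[0,1]$, and $U_n\ge(1-Z_n)/B$. Proposition~\ref{prop:mye}(b) gives
\begin{equation}\label{eq:u}
u\ge\frac1B\,\E\Big[\sum_{n\text{ wins}}a_nU_n\Big]\ge\frac y{B^2}.
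\end{equation}
Since $R>0$, some buyer wins with positive probability, and so $u>0$ and $\rho>0$. Note also that $B\ge1$.

\emph{Left side of \eqref{eq:lossrent}.} The incentive constraints do not involve the cost, so the seller may run the zero cost auction at any cost $c$. Since $\sigma(1)=R+u+y$, \eqref{eq:u} gives
\[
P(t)\ge R-c\,\sigma(1)=tR-c(u+y)\ge tR-c(1+B^2)\rho M .
\]
Hence $\ell(t)\le M(t)-P(t)\le t\rho M+c(1+B^2)\rho M\le(1+B^2)\rho M$.

\emph{Right side of \eqref{eq:lossrent}.} For the same reason, $P(t')\ge P(t)+(t'-t)\sigma(t)$ for all $t,t'\in[0,1]$. So $\sigma$ is a bounded subgradient of the convex function $P$, and $\int_0^1\sigma(t)\,dt=R$.

Let $\beta=B^2/(1+B^2)$. The allocation of the optimal auction at $t$ has welfare $M(t)-\ell(t)$. Evaluating the same allocation at $\beta t$ gives $M(\beta t)\ge M(t)-\ell(t)-(1-\beta)t\sigma(t)$. Also $\ell(t)\le M(t)\le tM$ and $\ell(t)\le\Lambda M$. Therefore
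\[
M\min\{t,\Lambda\}\ge M(t)-M(\beta t)-(1-\beta)t\sigma(t).
\]
Divide by $t$ and integrate over $(0,1]$. Since $M(t)/t$ is bounded, the result is
\begin{equation}\label{eq:int}
M\Lambda\ln\frac e\Lambda\ge\int_\beta^1\Big(\frac{M(t)}t-R\Big)dt ,
\end{equation}
where the left side is read as zero if $\Lambda=0$. The zero cost allocation shows that $M(t)\ge t\sigma(1)-y=tW-(1-t)y$. So for $t\in[\beta,1]$, by \eqref{eq:u},
\[
\frac{M(t)}t-R\ge u-\frac{1-t}{\beta}B^2u=u\Big(1-\frac{1-t}{1-\beta}\Big).
\]
The right side of \eqref{eq:int} is thus at least $u(1-\beta)/2\ge u/(4B^2)$. In particular $\Lambda>0$, and
\[
\rho=\ELR+\frac uM\le\Lambda+4B^2\Lambda\ln\frac e\Lambda\le5B^2\Lambda\ln\frac e\Lambda .
\]

\emph{Left side of \eqref{eq:rentindex}.} Let $x=2\sqrt{B\rho}$. We must show that $\delta_0\le x$, and may assume that $x<1$. In the zero cost auction, the winners with $U_n\le x$ form an $x$-spread lottery. By \eqref{eq:u}, the other winners have expected size at most $Bu/x\le B\rho M/x$. Since $\sigma(1)\ge R=(1-\rho)M$, the lottery has expected size at least
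\[
\Big(1-\rho-\frac{B\rho}x\Big)M\ge\Big(1-\frac{x^2}4-\frac x4\Big)M\ge(1-x)M .
\]

\emph{Right side of \eqref{eq:rentindex}.} Consider the auction that selects a feasible set maximizing $\sum_{n\in A}a_n(1-2BU_n)$ and charges each winner his critical value. Given the other bids, buyer $n$ wins when $U_n$ is below some threshold $\tau\in[0,1]$. He then pays $a_nF_n^{-1}(1-\tau)\ge a_n(1-B\tau)$. His expected payment is at least
\[
a_n\tau(1-B\tau)=a_n\int_0^\tau(1-2Bs)\,ds .
\]
Since $\setA$ is downward closed, it follows that $R\ge\E[\max_{A\in\setA}\sum_{n\in A}V_n]$, where $V_n=a_n(1-2BU_n)^+$.

Apply Proposition~\ref{prop:compare} with $x=\delta_0\le1/2$. The number $\alpha=\E[V_n']/a_n\in[0,1]$ is the same for all $n$, so $R\ge(1-\delta_0)\alpha M\ge(\alpha-\delta_0)M$. The minimum of $G$ independent uniform variables has mean
\[
\E\Big[\frac1{G+1}\Big]\le\E\Big[\frac1G\Big]=\frac{\delta_0\ln(1/\delta_0)}{1-\delta_0}\le2\delta_0\ln\frac1{\delta_0}.
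\]
Hence $\alpha\ge1-4B\delta_0\ln(1/\delta_0)$, and $\rho\le\delta_0+4B\delta_0\ln(1/\delta_0)\le6B\delta_0\ln(1/\delta_0)$.

\end{document}
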